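# AVERAGE CASE SPARSE RECOVERY IN r PASSES: FROM THE CUBE ROOT LAW OF THRESHOLDING TO THE EXPONENT 1 − (2/3)^r

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For noiseless signals with uniformly random support and Gaussian amplitudes, one pass of thresholding over an incoherent $d\times m$ dictionary finds the support up to sparsity about $(d/\ln m)^{1/3}$. We study what $r$ passes can do, for $r$ up to $\log_{3/2}\ln d$. In a Gaussian dictionary with $2d\le m\le\exp(d^{1/5})$, thresholding with a refit between passes reaches sparsity of order $(d/\ln m)^{1-(2/3)^r}$. The same holds in every real unit norm tight frame with $m\ge2d$, with $1/d$ replaced by the average coherence of order one. This covers coherent dictionaries such as DCT-Haar.

We prove two converses for Gaussian dictionaries. For fixed $r$ and polynomial $m$, no algorithm that uses $r$ correlation sweeps and looks up $m^{1-\delta}$ atoms has a better exponent. For $m\ge d^5$, no $r$-pass streaming algorithm with $\sqrt m$ bits of working memory gains more than a constant factor among sparsities $s\le d$. With a fixed number $N$ of channels, the recovery result and the streaming converse hold with $2/(N+2)$ in place of $2/3$.

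**Index Terms**— Sparse representation, thresholding, average coherence, multichannel signals, pass complexity

## 1. INTRODUCTION

Given a dictionary $\Phi=(\varphi_1,\dots,\varphi_m)\in\mathbb R^{d\times m}$, the sparse recovery problem asks for the support $\Lambda$ of $x$ from

$$y=\Phi x,\qquad \|x\|_0=s\ll d. \tag{1}$$

When $m$ is large, the costly operation is the pass over the dictionary that correlates every atom with a residual. Thresholding makes one such pass, Orthogonal Matching Pursuit (OMP) makes $s$, and iterative solvers for Basis Pursuit (BP) make many.

Worst case guarantees based on coherence stop at $s\approx\sqrt d$ [2]. On average, BP reaches $s\approx d/\ln m$ in sufficiently incoherent tight frames [3, 4]. Golbabaee and Vandergheynst [1] analyzed Thresholding when the support is uniform and the amplitudes are Gaussian. They introduced the average coherence $\rho^2(s)$ and, when it is proportional to $s/d$, arrived at the condition

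$$s^3\lesssim d/\ln m. \tag{2}$$

The loss comes from the smallest amplitudes, which are buried under the interference of the others. Is (2) a defect of Thresholding, or the price of making only one pass? How many passes close the gap to $d/\ln m$? Does average coherence still control recovery there?

We show that (2) is the first member of the hierarchy

$$s\asymp (d/\ln m)^{1-(2/3)^r},\qquad r=1,2,3,\dots \tag{3}$$

A simple $r$-pass algorithm attains (3) in Gaussian dictionaries. It attains the analogous bound, in terms of average coherence alone, in every real unit norm tight frame with $m\ge 2d$. Thus $O(\log\log d)$ passes reach the sparsity level of BP in the Gaussian case.

For Gaussian dictionaries we also prove that (3) cannot be improved, in two models that place no limit on computation. The first gives the sharp exponent for fixed $r$ at any polynomial redundancy. The second, for very redundant dictionaries and bounded memory, gives the sharp order. The recovery theorem and the second converse extend to several channels, a direction proposed in [1].

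Section 2 fixes the models and the algorithm, and Section 3 reviews related work. Section 4 contains the theorems and their proofs. Examples follow in Section 5 and open questions in Section 6.

## 2. SIGNAL MODEL AND RECOVERY ALGORITHM

We observe $N$ channels $Y=\Phi X$, where $X\in\mathbb R^{m\times N}$. The support $\Lambda$ is uniform among the sets of size $s$. The rows $x_i$, $i\in\Lambda$, are independent $\mathcal N(0,I_N)$ vectors, and the other rows vanish. The case $N=1$ is the model of [1]. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and

$$L=\ln m,\qquad q=1+N/2,\qquad r_*=\lceil\log_q\ln d\rceil,\qquad H_T=\Phi_T^*\Phi_T-I.$$

We consider two kinds of dictionaries.

- A *tight frame* has real unit norm atoms, $\Phi\Phi^*=(m/d)I$ and $m\ge2d$.
- A *Gaussian dictionary* has independent $\mathcal N(0,1/d)$ entries, is independent of $X$, and has $2d\le m\le\exp(d^{1/5})$.

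**The algorithm.** For $\tau>0$, the firm threshold $\eta_\tau$ on $\mathbb R^N$ equals $0$ for $|z|\le\tau$, equals $z$ for $|z|\ge2\tau$, and equals $2(|z|-\tau)z/|z|$ in between. It is odd and 2-Lipschitz, and $z\mapsto z-\eta_\tau(z)$ is 1-Lipschitz. We apply it to matrices row by row.

Given thresholds $\tau_1,\dots,\tau_r$, start from $R_0=Y$ and $T_0=\emptyset$. For $k=1,\dots,r$:

1. *Pass.* Set $T_k=T_{k-1}\cup\{j:|\varphi_j^*R_{k-1}|>\tau_k/4\}$.
2. *Refit* (if $k<r$). With $T=T_k$, solve
$$V=\eta_{\tau_k}\big(V+\Phi_T^*(Y-\Phi_TV)\big) \tag{4}$$
and set $R_k=Y-\Phi_TV$.

The output is $T_r$. The algorithm gives up if $|T_k|>s$ or $\|H_{T_k}\|>1/3$. Otherwise (4) is a contraction, and it involves only the selected atoms. For $r=1$ this is Thresholding with a fixed threshold.

**Two cost models.** In both, the algorithm has free access to $Y$ and to a random seed, may compute any measurable function, and outputs at most $s$ indices.

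- *Sweep model* ($N=1$). A sweep returns $\Phi^*u$ for a chosen vector $u$. A lookup returns a chosen atom. Queries are adaptive, answers are exact, and memory is unlimited. Our algorithm uses $r$ sweeps and at most $s$ lookups.
- *Streaming model.* The atoms are presented exactly, in the order $1,\dots,m$, and this is repeated $r$ times. The algorithm carries a state of $M\ge1$ bits. Each atom also has an unlimited scratch area, accessible only while that atom is presented. The output is computed from the final state, $Y$ and the seed.

The second model allows dense iterates, products with $\Phi$ at finite precision, and updates in the middle of a pass.

## 3. PRIOR ART

The average behavior of Thresholding was studied for random signs in [5] and for many Gaussian channels in [6]. Bajwa, Calderbank and Jafarpour [7] analyze it under a different quantity, also called average coherence. The guarantees in [5, 7] degrade with the dynamic range of the coefficients, and (2) is the form this takes in the model of [1].

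OMP reaches sparsity of order $d/\ln m$ in Gaussian dictionaries, using $s$ passes [8]. For fixed dictionaries, the average case results [9, 10] require decaying coefficients. Under restricted isometry, CoSaMP and Hard Thresholding Pursuit converge geometrically [11, 12], which gives $O(\log s)$ passes for Gaussian amplitudes. The BP guarantees [3, 4] require small maximal coherence. Schnass [13] treats the conditioning of coherent dictionaries by rejecting coherent supports.

Alternating thresholding with a refit is the idea of stagewise OMP [14] and of iterated screening [15]. Equation (4) combines firm shrinkage [16] with least squares, as in the minimax concave penalty [17]. What is new here is the rate, its validity under average coherence, and its optimality.

Celentano, Montanari and Wu [18] prove lower bounds for first order methods in the proportional regime. Their model does not allow a refit between products. The memory and communication bounds in [19, 20] divide the data by measurements rather than by atoms. A power $3/2$ and a $\log\log$ count also appear in the work of Indyk, Price and Woodruff [21], where the measurements themselves are chosen adaptively. We know of no earlier result that determines the sparsity attainable in a given number of passes for the signal model of [1].

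Our converses borrow Gaussian conditioning [22], round elimination [23] and the average encoding argument [24].

## 4. MAIN RESULTS

**Definition 1** *The average coherence of [1] is*

$$\rho^2(n)=\mathbb E_{|\Lambda|=n}\max_{j\notin\Lambda}\sum_{i\in\Lambda}\langle\varphi_j,\varphi_i\rangle^2 .$$

*With $\mu_i=\max_{j\ne i}|\langle\varphi_i,\varphi_j\rangle|$, the average coherence of order one is $\rho^2(1)=\frac1m\sum_i\mu_i^2$.*

Since $\rho^2(n)\le n\rho^2(1)$, this number is the smallest $\kappa$ such that $\rho^2(n)\le\kappa n$ for all $n$. In a tight frame $\sum_{j\ne i}\langle\varphi_i,\varphi_j\rangle^2=m/d-1$, so $\mu_i^2\ge1/(2d)$ for every $i$.

The exponent in (3) has a simple heuristic explanation. If only the $n$ smallest coefficients are missing, they have size $n/s$ and create interference $(n/s)\sqrt{nL/d}$. The next pass therefore leaves about $n\sqrt{nL/d}$ of them, so it raises $nL/d$ to the power $3/2$.

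Below, $C$ denotes constants that depend only on $N$, unless stated otherwise. Notation introduced inside a proof is local to it.

**Theorem 2** *Fix $N\ge1$ and $\varepsilon\in(0,1)$. There are $c>0$ and $d_0$, depending only on $N$ and $\varepsilon$, such that the following holds for $d\ge d_0$ and $1\le r\le r_*$. Let $\Phi$ be either (a) a tight frame, with $\kappa=\rho^2(1)$, or (b) a Gaussian dictionary, with $\kappa=1/d$. Put*

$$D=\frac1{\kappa L},\qquad\omega=D^{-q^{-r}},\qquad\tau_k=2^{-k}\omega^{(q^k-1)/N}.$$

*If $s\le cD^{1-q^{-r}}$, the algorithm outputs $\Lambda$ with probability at least $1-\varepsilon$. In case (b), it can be run in the streaming model with $M=O(sd\ln m)$ bits.*

For case (a), we need to know that projecting out random atoms creates no new coherence.

**Lemma 3** *Let $\Phi$ be a tight frame with $\kappa=\rho^2(1)$, and suppose $s\kappa L\le c$ with $c$ sufficiently small. Let $b_1,\dots,b_s$ be uniformly random distinct indices forming $\Lambda$. Put $B_t=\{b_1,\dots,b_t\}$, and let $Q_t$ project onto the orthogonal complement of the atoms in $B_t$. With probability at least $1-C\sqrt c-2/m$, we have $\|H_\Lambda\|\le1/4$ and*

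$$|\langle\varphi_i,Q_t\varphi_j\rangle|\le2\mu_i\qquad\text{for all }t\le s\text{ and distinct }i,j\notin B_t.$$

**Proof.** Note that $s/d\le2s\kappa\le2c$.

*Conditioning.* We use the following form of the matrix Chernoff inequality [25, Theorem 5.1.1]. If $Z$ is a sum of independent positive semidefinite matrices of size at most $m$ and norm at most $R$, then $\mathbb E\|Z\|\le2\|\mathbb EZ\|+RL$. By Hoeffding's convex comparison [26], it also holds for sampling without replacement.

Split $\Lambda$ into $I$ and $J$ by fair coins. Since $H_\Lambda$ has zero diagonal, it is four times the expectation of its $I\times J$ block. Hence $h:=\mathbb E\|H_\Lambda\|^2\le16\,\mathbb E\|\Phi_J^*\Phi_I\|^2$.

Given $J$, apply the inequality to $\sum_{i\in I}\Phi_J^*\varphi_i\varphi_i^*\Phi_J$. Its terms have norm at most $\sum_{j\in J}\mu_j^2$. By tightness, its mean has norm at most $(2s/d)\|\Phi_J\|^2$. As $\|\Phi_J\|^2\le2+\|H_\Lambda\|^2$, we obtain

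$$h\le64(s/d)(2+h)+16s\kappa L.$$

Thus $h\le Cc$, and Markov's inequality gives the first claim.

*Coherence.* Put $G^t=\Phi^*Q_t\Phi$. Then $(G^t)^2=(m/d)G^t$ and, with $b=b_{t+1}$,

$$G^{t+1}_{ij}=G^t_{ij}-G^t_{ib}G^t_{bj}/G^t_{bb}$$

whenever $G^t_{bb}>0$. Define $a_0=1$ and $a_{t+1}=a_t-(m/d-a_t)/(m-t)$, so that $3/4\le a_t\le1$ for $t\le s$. We prove

$$|G^t_{ij}-a_t\delta_{ij}|\le2\mu_i\qquad\text{for all }i,j\notin B_t. \tag{5}$$

Fix $i,j$, possibly equal. Let $\Delta_t=G^t_{ib}G^t_{bj}/G^t_{bb}$ if (5) has held up to time $t$, $i,j\notin B_{t+1}$ and $\mu_b\le1/8$. Otherwise let $\Delta_t=0$. In the first case $G^t_{bb}\ge1/2$, so always $|\Delta_t|\le8\mu_i\mu_b$.

Suppose (5) has held up to time $t$ and $i,j\notin B_t$. For every $b\notin B_t\cup\{i,j\}$,

$$\big|\Delta_t-G^t_{ib}G^t_{bj}/a_t\big|\le C\mu_i\mu_b^2 .$$

For $\mu_b\le1/8$ this follows from $|G^t_{bb}-a_t|\le2\mu_b$. For $\mu_b>1/8$ it follows from $\mu_b\le8\mu_b^2$. Moreover, the identity for $(G^t)^2$ gives

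$$\sum_{b\notin B_t\cup\{i,j\}}G^t_{ib}G^t_{bj}=\begin{cases}(m/d-G^t_{ii}-G^t_{jj})\,G^t_{ij},&i\ne j,\\(m/d-G^t_{ii})\,G^t_{ii},&i=j.\end{cases}$$

In both cases this equals $\delta_{ij}(m/d-a_t)a_t+O(\mu_im/d)$. Write $\mathbb E_t$ for the expectation given $b_1,\dots,b_t$. Since $1/d\le2\kappa$,

$$|\mathbb E_t\Delta_t-\delta_{ij}(a_t-a_{t+1})|\le C\kappa\mu_i,\qquad\mathbb E_t\Delta_t^2\le128\kappa\mu_i^2. \tag{6}$$

The inequality $e^{z-z^2/2}\le1+z+z^2/2$ holds for all real $z$. As in the theory of self-normalized martingales [27], it shows that

$$\exp\Big(\lambda\sum_{l<t}(\Delta_l-\mathbb E_l\Delta_l)-\frac{\lambda^2}2\sum_{l<t}(\Delta_l^2+\mathbb E_l\Delta_l^2)\Big)$$

is a supermartingale. Take $\lambda=\pm12L/\mu_i$. By the maximal inequality, with probability at least $1-2/m$ all these $2m^2$ processes stay below $m^3$.

With probability at least $1-\sqrt c$, we also have $\sum_{b\in\Lambda}\mu_b^2\le\sqrt c/L$. In particular every $b\in\Lambda$ then has $\mu_b\le1/8$. On these two events,

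$$\Big|\sum_{l<t}(\Delta_l-\mathbb E_l\Delta_l)\Big|\le\mu_i/4+C\sqrt c\,\mu_i\le\mu_i/2.$$

Together with (6) and $|G^0_{ij}-\delta_{ij}|\le\mu_i$, this proves (5) by induction on $t$. ∎

**Proof of Theorem 2.** Put $\bar s=cD\omega\ge s$. We may assume $D\ge1$, so that $\omega\le1$ and $\tau_k\le\tau_0=1$. Let $S_0=\Lambda$, and for $1\le k<r$ let

$$S_k=\{i\in\Lambda:\|x_i\|_\infty\le3\tau_k\}.$$

Put $B_k=\Lambda\setminus S_k$, and let $Q_k$ project onto the orthogonal complement of the atoms in $B_k$. Define

$$\beta_k=\max_{j\notin B_k}\sum_{i\in S_k\setminus\{j\}}\langle\varphi_j,Q_k\varphi_i\rangle^2 .$$

*Step 1: geometry.* There is $A=A(N,\varepsilon)$ such that, for small $c$ and large $d$, with probability at least $1-\varepsilon/2$:

$$\|H_\Lambda\|\le\tfrac14,\qquad\text{every row of }H_\Lambda\text{ has squared norm at most }A\kappa\bar s, \tag{7}$$

$$\beta_k\le A2^k\kappa\bar s\,\tau_k^N\qquad(0\le k<r). \tag{8}$$

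In case (a), order $\Lambda$ by decreasing $\|x_i\|_\infty$. This is a uniformly random sequence, and each $B_k$ is an initial segment of it. Lemma 3 gives $\beta_k\le4\sum_{i\in S_k}\mu_i^2$. The last sum has mean at most $\kappa s(3\tau_k)^N$. Markov's inequality, summed over $k$, gives (8). The rows of $H_\Lambda$ have squared norm at most $\beta_0$, which gives (7).

In case (b), the singular values of $\sqrt d\,\Phi_\Lambda$ lie within $\sqrt s+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ [28, Corollary 5.35]. This bounds $\|H_\Lambda\|$. Given $X$, $\varphi_j$ and $\Phi_{B_k}$, the sum defining $\beta_k$ is dominated by $|\varphi_j|^2\chi^2_{|S_k|}/d$. Chi-square tail bounds therefore give, with probability $1-o(1)$,

$$(|\varphi_j|^2-1)^2\le CL/d\ \text{ for all }j,\qquad\beta_k\le C(|S_k|+L)/d\ \text{ for all }k<r.$$

For $k<r$ and large $d$ we have $\bar s\tau_k^N\ge c2^{-rN}D^{1/3}\ge L$, because $D\ge d^{4/5}$ and $2^r\le2\ln^2d$. Markov's inequality for $|S_k|$ completes the proof of (7) and (8).

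*Step 2: an ideal residual.* Fix $1\le k<r$ and omit the index $k$. Condition on $\Phi$, $\Lambda$ and $S$, and suppose that (7) and the $k$-th inequality in (8) hold. Define a matrix $E$, with rows $e_i$ for $i\in\Lambda$, by

$$w=H_\Lambda E,\qquad e_i=-w_i\ \ (i\in B),\qquad e_i=x_i-\eta_\tau(x_i+w_i)\ \ (i\in S). \tag{9}$$

In the Frobenius norm, the right-hand sides are $1/2$-Lipschitz in $E$ and 1-Lipschitz in $X_S$. They are jointly odd and do not involve $X_B$. Hence (9) has a unique solution, which is an odd 2-Lipschitz function of $X_S$.

The equations on $B$ say that $\Phi_B^*\Phi_\Lambda E=0$. Thus $\Phi_\Lambda E=Q\Phi_SE_S$. For $j\notin B$ put

$$\xi_j=\sum_{i\in S\setminus\{j\}}\langle\varphi_j,Q\varphi_i\rangle e_i .$$

The entries of $X_S$ are independent standard Gaussians truncated to $[-3\tau,3\tau]$, with density at least $1/(C\tau)$ there. Each is therefore the image of a standard Gaussian under a $C\tau$-Lipschitz quantile map.

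Every coordinate of $\xi_j$ and of $w_j$ has mean zero, by oddness. A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. So, except with probability $4N/m^2$, for all relevant $j$,

$$|w_j|\le C\tau_k\sqrt{A\kappa\bar sL}\le\tau_k/2, \tag{10}$$

$$|\xi_j|\le C\tau_k\sqrt{\beta_kL}\le C\sqrt{Ac\,2^k\omega}\;\tau_k^q\le\tau_{k+1}/16. \tag{11}$$

Here $c$ is small, and we used $\sqrt{2^k\omega}\,\tau_k^q\le2\tau_{k+1}$, which follows from $q\ge3/2$.

For $k=0$ take $E=X_\Lambda$. Then (11) is an ordinary Gaussian tail bound.

*Step 3: the algorithm finds the ideal residual.* On the events above, we show by induction that

$$\{j:|x_j|>\tau_k/2\}\subset T_k\subset\Lambda\qquad(1\le k\le r). \tag{12}$$

Suppose (12) holds for some $k<r$, and put $V=X_\Lambda-E$. For $j\in B_k$, (10) gives $|x_j+w_j|>2\tau_k$, where $\eta_{\tau_k}$ is the identity. Hence $V=\eta_{\tau_k}(X_\Lambda+H_\Lambda E)$, which is equation (4) on the set $\Lambda$.

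Again by (10), the row $v_j$ vanishes whenever $|x_j|\le\tau_k/2$. So $V$ is supported in $T_k$, and it is the unique solution of (4) on $T_k$. Consequently

$$R_k=\Phi_\Lambda E=Q_k\Phi_{S_k}E_{S_k},\qquad e_j=x_j\ \text{ and }\ j\in S_k\ \text{ for }j\in\Lambda\setminus T_k .$$

These statements also hold for $k=0$, which starts the induction. For every $j\notin T_k$ they give

$$\varphi_j^*R_k=|Q_k\varphi_j|^2x_j+\xi_j .$$

If $j\notin\Lambda$, this has norm at most $\tau_{k+1}/16$. If $j\in\Lambda$, then $|Q_k\varphi_j|^2\ge3/4$ by (7), so the norm exceeds $5\tau_{k+1}/16$ whenever $|x_j|>\tau_{k+1}/2$. This proves (12) for $k+1$.

Finally, the probability that some $i\in\Lambda$ has $|x_i|\le\tau_r/2$ is at most $s\tau_r^N\le cD\omega^{q^r}=c$. Outside this event, $T_r=\Lambda$.

*Memory.* Step 3 tolerates an error of $\tau_{k+1}/16$ in every correlation. In case (b), $\tau_r\ge m^{-2}$, and $\|Y\|\le m^2$ with probability $1-o(1)$. Since (4) is a contraction, it suffices to store the selected atoms with $O(\ln m)$ bits per entry, together with their indices and the pass that selected them. The residual is recomputed from these and $Y$. ∎

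We turn to the converses. The first holds with exact arithmetic and unlimited memory, even for $m=2d$.

**Theorem 4** *Let $N=1$. Fix $r\ge1$, $p>1$, $\delta>0$ and $1-(2/3)^r<\alpha<1$. Let $\Phi$ be a Gaussian dictionary with $m\le d^p$, and let $s=\lfloor d^\alpha\rfloor$. Every algorithm that uses $r$ sweeps and at most $m^{1-\delta}$ lookups outputs $\Lambda$ with probability tending to zero as $d\to\infty$, uniformly over algorithms.*

**Proof.** Constants here may depend on $r,p,\delta,\alpha$. Rescale so that the atoms $g_j$ are standard Gaussian and $y=\sum_jx_jg_j$.

We may assume that the algorithm is deterministic and makes $r$ sweeps in orthonormal directions. After decreasing $\delta$, we may also assume that it looks up every atom it outputs. At any time, let $T$ be the set of atoms looked up, and let $U\in\mathbb R^{d\times h}$ hold the $h$ directions swept. Put $\xi_j=U^*g_j$.

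Each query is determined by earlier answers. Conditional laws given the history are therefore those obtained by treating the realized $U$ and $T$ as fixed, as in [22].

*Step 1: levels.* For a small $\gamma>0$ put

$$\omega=d^{\alpha-1-\gamma},\qquad t_k=\omega^{(3/2)^k-1}\qquad(0\le k\le r).$$

Since $\alpha>1-(2/3)^r$, we can choose $\gamma$ so that $st_r\ge d^\gamma$. Also

$$d\,t_k^2/(s\,t_{k-1}^3)\le2d^{-\gamma}. \tag{13}$$

The density of $\mathcal N(0,t_k^2)$ is at most $1/t_k$ times that of $\mathcal N(0,1)$. We may thus generate the amplitudes as follows. Independently, each support atom joins a set $S_k$ with probability $t_k/(r+1)$, and then has amplitude $\mathcal N(0,t_k^2)$. If it joins none of these sets, its amplitude comes from the remaining part of the Gaussian law.

Call level $k$ *hidden* at a given time if $|S_k\cap T|\le m^{-\delta/2}|S_k|$. We show that, with probability $1-o(1)$, each level $k$ stays hidden until sweep $k+1$, and level $r$ stays hidden until the end. This implies failure.

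*Step 2: lookups.* Fix $k$, and put

$$n=|S_k|,\qquad S'=S_k\setminus T,\qquad\varrho=|x_{S'}|,\qquad v=\sum_{j\in S'}x_j\xi_j,\qquad\Gamma_A=\sum_{j\in A}\xi_j\xi_j^*.$$

Let $F$ be the complement of $T\cup(\Lambda\setminus S_k)$. Call a time *regular* if level $k$ is hidden and

$$n\ge d^{\gamma/2},\qquad\max_{j\in F}|\xi_j|\le2r\ln d,\qquad\Gamma_{S'}\succeq\tfrac n2I,\qquad|v|\le\frac{\varrho\sqrt n}{\ln^2d}. \tag{14}$$

Condition on the history, on $n$, $x_T$ and $\varrho$, and on the positions, amplitudes and atoms of $\Lambda\setminus S_k$. This determines $y'=\sum_{j\in S'}x_jg_j$, and hence $v=U^*y'$.

Before the observations are taken into account, $S'$ is a uniform subset of $F$ of known size $n'$, and $x_{S'}$ is uniform on the sphere of radius $\varrho$. The law of $(\xi_j)_{j\in F}$ does not depend on $S'$. The component of $y'$ orthogonal to $U$ is an independent Gaussian whose law depends only on $\varrho$. So the only factor in the likelihood that depends on $S'$ is the density of $v$.

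The projection of a uniform unit vector in $\mathbb R^{n'}$ onto $h$ coordinates has density proportional to $(1-|z|^2)_+^{(n'-h-2)/2}$. Hence, for $n'>h+2$, the conditional probability of $S'=A$ is proportional to

$$\pi(A)=(\det\Gamma_A)^{-1/2}\big(1-v^*\Gamma_A^{-1}v/\varrho^2\big)_+^{(n'-h-2)/2},$$

with $\pi=1$ when $h=0$.

Let $j$ be the next lookup. Suppose that $A\ni j$ and that $S'=A$ makes the time regular. Form $A'$ by replacing $j$ with any $j'\in F\setminus A$. This changes $\Gamma_A$ by a relative amount $O(\ln^2d/n)$. Since $v^*\Gamma_A^{-1}v/\varrho^2\le2/\ln^4d$, we get $\pi(A')=(1+o(1))\pi(A)\ge\pi(A)/2$.

There are at least $m/2$ choices of $j'$, and each $A'$ arises from at most $n$ pairs $(A,j')$. So the conditional probability that the time is regular and $j\in S'$ is at most $4n/m$. Sum over the lookups and apply Markov's inequality given $n$. With probability at least $1-4m^{-\delta/2}$,

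$$\text{at most }m^{-\delta/2}n\text{ atoms of }S_k\text{ are found at regular times.} \tag{15}$$

*Step 3: sweeps.* Consider a new sweep in direction $u$, and put $\bar x=x_{T^c}$. Given $x$, the sets $S_k$ and the history, the vector $(g_j^*u)_{j\notin T}$ is standard Gaussian orthogonally to $\bar x$. Its component along $\bar x$ has size at most $\sqrt d\,\|\Phi_\Lambda\|$.

Replace that component by a fresh standard Gaussian $\nu$, and fill the coordinates in $T$ with fresh standard Gaussians. Doing this at every sweep produces an $m\times r$ standard Gaussian matrix, with rows $z_j$, that is independent of $x$ and the sets $S_k$.

With probability $1-o(1)$, we have $\|\Phi_\Lambda\|\le2$ and $|\nu|\le\sqrt d$ at all sweeps. Then, for $j\notin T$, the new coordinate of $\xi_j$ differs from that of $z_j$ by at most

$$3\sqrt d\,|x_j|/|\bar x| \tag{16}$$

(the difference is zero if $x_j=0$). With probability $1-o(1)$, the following also hold for every level $k$:

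- $n=|S_k|\asymp st_k$, $\ |x_{S_k}|^2\asymp nt_k^2$ and $\max_{j\in S_k}|x_j|\le t_k\ln d$;
- all entries of all $z_j$ are at most $\ln d$ in absolute value;
- $\sum_{j\in S_k}z_jz_j^*\succeq\frac34nI$ and $\big|\sum_{j\in S_k}x_jz_j\big|\le t_k\sqrt n\ln d$.

Work on these events and on (15), and argue by induction on $k$. If $k\ge1$, level $k-1$ is hidden at each of the first $k$ sweeps. At those times $|\bar x|^2\ge st_{k-1}^3/C$. By (13), the difference (16) is then at most $Cd^{-\gamma/2}\ln d$ for $j\in S'$.

Consider any time before sweep $k+1$ at which level $k$ is hidden. The bounds above give $\varrho\asymp t_k\sqrt n$, $\ \Gamma_{S'}\succeq(3/4-o(1))nI$, and

$$|v|\le Ct_k\ln^2d\,\big(\sqrt n+m^{-\delta/2}n+d^{-\gamma/2}n\big).$$

So (14) holds. For $k=0$ no sweep has been made, and it holds trivially. Thus every such time is regular. By (15) and induction over the lookups, level $k$ stays hidden until sweep $k+1$. ∎

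The second converse allows arbitrary operations on the atoms. It matches Theorem 2 up to a constant that does not depend on $r$.

**Theorem 5** *Fix $N\ge1$ and $\varepsilon,\delta\in(0,1)$. There are $C_0$ and $d_0$, depending only on these, such that the following holds for $d\ge d_0$ and $1\le r\le r_*$. Let $\Phi$ be a Gaussian dictionary, and suppose that*

$$s\ge C_0(d/L)^{1-q^{-r}},\qquad s^2M\le m^{1-\delta}.$$

*Then every $r$-pass streaming algorithm with $M$ bits outputs $\Lambda$ with probability at most $\varepsilon$.*

**Proof.** Fix the seed. Split the stream into consecutive blocks $I_r,I_{r-1},\dots,I_0$, in this order, with $|I_k|\ge\lfloor2^{-k-1}m\rfloor$. For large $d$, each block has at least $m'=2^{-r-3}m$ positions outside $\Lambda$.

*Step 1: each level masks the next.* Put $D=d/L$ and $\omega=D^{-q^{-r}}$. Since $r\le r_*$ and $D\ge d^{4/5}$, we have $\omega\le e^{-0.8/q}$. Hence

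$$\Omega=\sup_{k\ge0}2^k\omega^{(q^k-1)/N}\le C.$$

For $0\le k\le r$ define

$$t_k=\Omega^{-1}2^k\omega^{(q^k-1)/N}\le1,\qquad S_k=\{i\in\Lambda\cap I_k:|x_i|\le t_k\},\qquad\Sigma_k=\sum_{i\in S_k}x_ix_i^*,$$

viewing $x_i$ as a column. The numbers $n_k=2^{-k}st_k^N$ satisfy $n_r\ge C_0/C$, and $n_k\ge C_0D^{1/3}/C$ for $k<r$.

Consider the $N$ balls of radius $t_k/(4\sqrt N)$ centered at $t_k/2$ times the coordinate vectors. The number of $i\in\Lambda\cap I_k$ with $x_i$ in a given ball has mean at least $n_k/C$. Its variance is at most its mean, because the indicators are negatively correlated.

By Chebyshev's inequality, for large $C_0$ all these counts, for all $k$, exceed half their means with probability at least $1-\varepsilon/2$. One vector from each ball gives a matrix with smallest singular value at least $t_k/4$. So on this event $\lambda_{\min}(\Sigma_k)\ge n_kt_k^2/C$.

The definitions give $n_kt_k^2\ge C_0Dt_{k+1}^2/C$. For large $C_0$, we therefore have

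$$S_r\ne\emptyset,\qquad t_k^2\le\theta\,\lambda_{\min}(\Sigma_{k-1})\quad(1\le k\le r),\qquad\text{where }\theta=\frac{\delta L}{4d}. \tag{17}$$

Call the atoms in $\bigcup_kS_k$ *hidden*. Condition on the positions, amplitudes and vectors of all other support atoms, and on the list of amplitudes in each $S_k$. Assume (17), and label the hidden atoms by their places in these lists.

Their positions are then uniform among the free positions of their blocks, and their vectors are independent Gaussians. Let $W$ collect these positions and vectors. The signal $Y$ depends on the vectors but not on the positions.

*Step 2: a masked atom leaves almost no trace.* The transcript $\Pi$ is the list of states at the end of every block in every pass. It has $M'=r(r+1)M$ bits.

For a set $A$ of hidden atoms, replace each atom of $A$ in the stream by a fresh Gaussian vector, the same in every pass, and leave $Y$ unchanged. Let $P^A$ be the resulting law of $\Pi$ given $W$. The true law is $P=P^\emptyset$. We claim that if $S_{k-1}\subset A$ and $\ell\in S_k\setminus A$, then

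$$\mathbb E_W\,\mathrm{TV}(P^A,P^{A\cup\{\ell\}})\le\gamma:=m^{\delta/4}\sqrt{M'/m'} . \tag{18}$$

Condition on $Y$ and on the positions and vectors of the hidden atoms outside $A\cup\{\ell\}$. This determines $P^{A\cup\{\ell\}}$. Under that law, $\Pi$ is a function of independent Gaussian vectors $z_j$ filling the remaining positions.

Let $\psi(j,z)$ be the total variation distance between the law of $\Pi$ and its law when $z_j$ is fixed to be $z$. Pinsker's inequality and independence give

$$\sum_j\mathbb E_z\,\psi(j,z)^2\le\tfrac12\sum_jI(\Pi;z_j)\le M'.$$

The distance in (18) is $\psi(J,g)$, where $J$ and $g$ are the position and vector of $\ell$. Under our conditioning, $J$ is uniform on at least $m'$ positions and independent of $g$.

The vector $g$ is observed only through $gx_\ell^*+\sum_{i\in A}\varphi_ix_i^*$. In each of the $d$ independent rows, its squared correlation with this observation is

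$$\vartheta=x_\ell^*\Big(\sum_{i\in A\cup\{\ell\}}x_ix_i^*\Big)^{-1}x_\ell\le\theta,$$

by (17). Let $f$ be the conditional density of $g$ relative to its Gaussian prior. For a Gaussian pair with squared correlation $\vartheta$, the second moment of the joint density relative to the product of the marginals is $1/(1-\vartheta)$. Averaging over the conditioning therefore gives

$$\mathbb E\,\mathbb E_zf(z)^2=(1-\vartheta)^{-d}\le e^{2\theta d}=m^{\delta/2}.$$

The Cauchy-Schwarz inequality, applied to $\mathbb E\,\mathbb E_{J,z}[f(z)\psi(J,z)]$, proves (18). Replacing the atoms of $S_k$ one at a time gives

$$\mathbb E_W\,\mathrm{TV}(P^{S_{k-1}},P^{S_{k-1}\cup S_k})\le|S_k|\gamma. \tag{19}$$

*Step 3: one pass per level.* Fix $W$. The blocks are independent, and each block's outgoing states are determined by its contents and its incoming states. The scratch areas do not alter this. So the probability of any initial part of a transcript is a product of one factor for each block.

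Let $p_k$ be the factor of $I_k$ after its first $k$ visits. Let $p'_k$ be the same factor when $S_k$ is replaced. Define

$$\mathcal E_k=\{p_k>2p'_k\},\qquad\text{so that }\mathcal E_0=\emptyset.$$

Stop the transcript when pass $k$ leaves $I_k$. At that time $I_k$ has been visited $k$ times, and $I_{k-1}$ only $k-1$ times. Their factors are thus $p_k$ and $p_{k-1}$. It follows that

$$P(\mathcal E_k\setminus\mathcal E_{k-1})\le2P^{S_{k-1}}(\mathcal E_k),\qquad P^{S_{k-1}}(\mathcal E_k)\ge2P^{S_{k-1}\cup S_k}(\mathcal E_k).$$

The second inequality gives $P^{S_{k-1}}(\mathcal E_k)\le2\,\mathrm{TV}(P^{S_{k-1}},P^{S_{k-1}\cup S_k})$. Summing over $k$ and using (19), we get $\mathbb E_WP(\mathcal E_r)\le4s\gamma$.

In the full transcript, the factor of $I_r$ is $p_r$. Hence $P\le2P^{S_r}$ outside $\mathcal E_r$. Under $P^{S_r}$ the output is independent of the positions of $S_r$, so it contains the first of them with probability at most $s/m'$.

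The total probability of success is at most

$$\varepsilon/2+4s\gamma+2s/m'.$$

The last two terms tend to zero, because $s^2M\le m^{1-\delta}$ and $2^r\le2\ln^2d$. ∎

## 5. EXAMPLES AND ANALYSIS

Theorems 2 and 5 together determine the number of passes up to an additive constant.

**Corollary 6** *Fix $N$, and let $d$ be large. Let $\Phi$ be a Gaussian dictionary with $m\ge d^5$, and put $D=d/\ln m$. Consider streaming algorithms with $\lfloor\sqrt m\rfloor$ bits that succeed with probability at least $2/3$. With constants depending only on $N$:*

1. *For $1\le r\le r_*$, the largest sparsity $s\le d$ recoverable in $r$ passes is of order $D^{1-q^{-r}}$.*
2. *For $1\le s\le c_ND$, the least number of passes is*
$$\log_q\frac{\ln D}{\ln(D/s)}+O(1).$$

**Proof.** For $s\le d$ we have $s^2M\le m^{0.9}$, so Theorem 5 applies. The algorithm of Theorem 2 needs $O(d^2)$ bits, which is less than $\sqrt m$. Taking $\varepsilon=1/3$ in both theorems gives the first claim. For the second, solve their inequalities for $r$, with $c_N$ small enough that $\ln(cD/s)\ge\frac12\ln(D/s)\ge1$. ∎

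In this setting, (2) is the limit of every one-pass algorithm. Reaching sparsity $c_Nd/\ln m$ with one channel takes $\log_{3/2}\ln d+O(1)$ passes. The table shows the exponent $1-q^{-r}$.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| $N=1$ | 1/3 | 5/9 | 19/27 | 65/81 |
| $N=2$ | 1/2 | 3/4 | 7/8 | 15/16 |
| $N=4$ | 2/3 | 8/9 | 26/27 | 80/81 |

Channels and passes multiply in their effect: the missing part of the exponent is $(2/(N+2))^r$.

Both dictionaries examined in [1] are tight frames. For DCT-Delta, $\rho^2(1)\le2/d$, so Theorem 2 gives the order (3).

For DCT-Haar, with $d$ a power of two, the low frequency atoms have inner products of order one. We bound the local coherences $\mu_i$, in the spirit of [29]. Take the DCT-II atom of frequency $k\ge1$ and a Haar wavelet with support length $\ell$. Partial sums of $\cos(\pi k(t+1/2)/d)$ are at most $d/k$ in absolute value. So the squared inner product of the two atoms is at most

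$$\min\Big(\frac{2\ell}d,\ \frac{8d}{\ell k^2}\Big)\le\frac4k .$$

There are $d/\ell$ wavelets of each length $\ell$. Including the two constant atoms,

$$\sum_i\mu_i^2\le2+2\log_2d+4(1+\ln d),\qquad\text{so}\qquad\rho^2(1)=O(\ln d/d).$$

Hence $r\le r_*$ passes recover single-channel DCT-Haar signals up to sparsity of order

$$(d/\ln^2d)^{1-(2/3)^r},$$

and $O(\log\log d)$ passes reach order $d/\ln^2d$. Guarantees based on maximal coherence give nothing for this dictionary.

## 6. CONCLUSION AND FUTURE PLANS

For uniform supports and Gaussian amplitudes, the cube root law extends to the exponent $1-(2/3)^r$ with $r$ passes. Average coherence alone guarantees this rate in real tight frames, and in Gaussian dictionaries it is optimal in both cost models considered.

Our results concern noiseless signals, and the converses concern Gaussian dictionaries only. A lower bound for a fixed, known dictionary would need a restriction on computation, since passes then reveal nothing new. It remains open whether tightness can be removed from Theorem 2, and whether Theorem 5 holds with memory close to $m$. It would also be useful to know how noise modifies the hierarchy.
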